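\documentclass[oneside]{amsart}

\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\ip}[2]{\langle #1 \,|\, #2 \rangle}

\begin{document}

\title[Carath\'eodory number and algebraic degree]{Carath\'eodory number and algebraic degree of convex cones}
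\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Symmetric cone; algebraic boundary; Carath\'eodory number}
\subjclass[2020]{52A20; 90C25; 14P10; 17C20}

\begin{abstract}
We consider a proper convex cone whose boundary lies in a real algebraic hypersurface, and the least degree $d$ of such a hypersurface. We show that the Carath\'eodory number $\kappa$ of its dual cone is at most $d$, and that it equals $d$ if and only if the cone is symmetric. Neither homogeneity nor hyperbolicity is assumed. More generally, the dual cone has a face that is a symmetric cone of rank at least $2\kappa-d$, and this bound is best possible whenever $\kappa\geq 2d/3$. These results are then applied to homogeneous convex cones, where they refine Chua's characterization of selfduality, and to hyperbolicity cones and spectrahedral cones.
\end{abstract}

\maketitle

\section{Introduction}

A convex cone in a finite-dimensional real vector space is called proper if it is closed, has interior points, and contains no line. A proper cone is homogeneous if its linear automorphisms act transitively on its interior, and it is symmetric if it is, in addition, selfdual under some inner product. The symmetric cones are the cones of squares of Euclidean Jordan algebras \cite{FK94}, and they include the cones of linear, second-order and semidefinite programming. In this paper, we show that they can be recognized by comparing two integers, neither of which refers to an automorphism or to an inner product.

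The first integer is the Carath\'eodory number. For a point $y$ of a pointed closed convex cone $\mathsf{C}$, we write $\kappa_{\mathsf{C}}(y)$ for the least number of terms in an expression of $y$ as a sum of generators of extreme rays. The largest value $\kappa_{\mathsf{C}}$ of this function is the Carath\'eodory number of $\mathsf{C}$. The second integer is the \emph{degree} $\deg\K$ of a proper cone $\K$, by which we mean the least degree of a nonzero real polynomial that vanishes on its boundary. It is finite for every semialgebraic proper cone; see \cite{Sinn15}.

G\"uler and Tun\c{c}el \cite{GT98} proved that the Carath\'eodory number of a homogeneous cone never exceeds its rank, and that the two are equal for symmetric cones. Chua \cite{Chua25} determined all homogeneous cones for which equality holds, and deduced that a homogeneous cone $\K$ of rank $r$ is symmetric exactly when $\kappa_{\K}=\kappa_{\K^*}=r$. This raises the question of whether Carath\'eodory numbers can detect symmetric cones when no transitive group is given in advance. Two natural attempts fail. Tun\c{c}el and Xu \cite{TX01} showed that a selfdual cone whose Carath\'eodory number is constant on its interior need not be homogeneous. One may also replace the rank by the length of the longest chain of nonzero faces, but then every polyhedral cone satisfies Chua's two equalities.

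Our main result answers the question by putting the degree in the place of the rank. We prove in Theorem~\ref{thm:main} that every proper cone $\K$ of finite degree satisfies
\[
\kappa_{\K^*}\leq\deg\K,\qquad\text{with equality if and only if $\K$ is symmetric.}
\]
Thus, a single point of the dual cone that needs $\deg\K$ extreme rays forces both homogeneity and selfduality. For a polyhedral cone, this says that the dimension is at most the number of facets, with equality only for simplicial cones. For a homogeneous cone of rank $r$, we check that $\kappa_{\K}=r$ implies $\deg\K=r$, so that Chua's characterization of selfduality is recovered as a special case.

Our second result describes the cones that come close to equality. Let $\sigma_{\K^*}$ be the largest rank of a face of $\K^*$ that is a symmetric cone in its linear span, where $\{0\}$ counts as a symmetric cone of rank $0$. We prove in Theorem~\ref{thm:stability} that, for the same class of cones,
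\[
\sigma_{\K^*}\geq 2\kappa_{\K^*}-\deg\K .
\]
In other words, if $\kappa_{\K^*}$ falls short of the degree $d$ by $k$, then $\K^*$ has a symmetric face of rank at least $d-2k$. This is best possible for every $k\leq d/3$.

The inequality $\kappa_{\K^*}\leq\deg\K$ is the easy part of these results. It is obtained by bounding the length of chains of faces, as in the work of Ito and Louren\c{c}o \cite{IL17}; a corresponding bound on the chains of faces of a hyperbolicity cone was noted by Saunderson \cite[\S2.2.5]{Sau20}. As far as we know, the case of equality and the bound on $\sigma_{\K^*}$ are new even for spectrahedral cones. Gouveia, Ito and Louren\c{c}o \cite{GIL24} compared the degree with the rank for homogeneous cones, and showed that the two can differ. Recently, Wei \cite[Theorem~1.3]{Wei26} proved that the pointed hyperbolicity cone of a polynomial $p$ is symmetric if the Hessian of $-\log p$ at one interior point maps it onto its dual cone. The last step of our proof is of a similar kind, and likewise follows Koecher \cite{Koe99} in obtaining a Jordan product from a third logarithmic derivative. We give a direct argument for this step, because our polynomial is not known to be hyperbolic until the proof is complete.

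\subsection{Organization}

In Section~\ref{sec:degrees}, we attach a degree to each face of the dual cone and bound the Carath\'eodory number by it. Section~\ref{sec:rankone} describes the facial structure associated with a direction along which the boundary polynomial is affine. In Section~\ref{sec:main}, we show that a degree-matching Carath\'eodory number produces such a direction for every extreme ray of the dual cone. We prove that this correspondence is linear, build a Jordan algebra from it, and deduce the two theorems. Section~\ref{sec:applications} contains the applications.

\subsection{Notations and conventions}

Vector spaces are written in blackboard bold, sets in sans serif, and linear transformations in calligraphic letters. All cones are closed unless stated otherwise. The dual cone $\K^*$ of a cone $\K\subseteq\V$ lies in the dual space $\V^*$, and $\mathsf{A}^\perp$ is the annihilator of a subset $\mathsf{A}$ of either space. We write $\inter$, $\ri$ and $\partial$ for the interior, the relative interior and the boundary, and $\face(z)$ for the smallest face of $\K^*$ containing $z$. The derivative in the direction $v$ is $D_v$, and $Df(a)\in\V^*$ is the differential of $f$ at $a$.

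A form is a homogeneous polynomial. If a polynomial vanishes on the boundary of a cone, then so do its homogeneous components, and hence the degree of a cone is attained by a form. We use the same definition of degree for cones that have interior points but contain lines; in particular, $\deg\V=0$.

We use two facts about a nonempty closed convex set that contains no line. It is the sum of its recession cone and the convex hull of its extreme points, and its exposed points are dense among its extreme points (Straszewicz's theorem); see \cite[Theorems~18.5 and~18.6]{Rock70}.

\section{Degrees of faces of dual cones}
\label{sec:degrees}

Throughout Sections~\ref{sec:degrees}--\ref{sec:main}, $\K$ is a proper cone of finite degree $d$ in a space $\V\neq\{0\}$, and $p$ is a nonzero form of degree $d$ that vanishes on $\partial\K$.

For a face $\sG$ of $\K^*$, we put
\[
\K_{\sG}:=\{a\in\V\mid z(a)\geq0\ \ \forall z\in\sG\}
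\quad\text{and}\quad
\delta(\sG):=\deg\K_{\sG}.
\]
The cone $\K_{\sG}$ contains $\K$. Its dual cone is $\sG$, its lineality space is $\sG^\perp$, and its interior consists of the vectors that are positive on $\sG\setminus\{0\}$. For $v\in\K_{\sG}$, the set $\sG\cap v^\perp$ is again a face, and $\K_{\sG\cap v^\perp}$ is the closure of $\K_{\sG}+\R v$. Hence
\begin{equation}\label{eq:tangent}
\inter\K_{\sG\cap v^\perp}=\inter\K_{\sG}+\R v .
\end{equation}
The next proposition is the localization of polynomials that is familiar from the hyperbolic case \cite{ABG70}.

\begin{proposition}\label{prop:localization}
Let $q$ be a nonzero form vanishing on $\partial\K_{\sG}$, let $v\in\K_{\sG}\setminus\sG^\perp$, and let $k$ be the largest integer with $D_v^kq\neq0$. Then $k\geq1$, and $D_v^kq$ vanishes on $\partial\K_{\sG\cap v^\perp}$.
\end{proposition}
\begin{proof}
Since $-v\notin\K_{\sG}$, every line in the direction $v$ through an interior point of $\K_{\sG}$ meets the boundary. If $D_vq$ were zero, then $q$ would vanish on $\inter\K_{\sG}$. So $k\geq1$.

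Let $a\in\partial\K_{\sG\cap v^\perp}$ and $b\in\inter\K_{\sG}$. By \eqref{eq:tangent}, the point $a+tv$ is never interior to $\K_{\sG}$, whereas, for each $\epsilon>0$, the point $a+\epsilon b+tv$ is interior for all large $t$. Hence there are $\epsilon_n\to0$ and $t_n\to\infty$ with $a+\epsilon_nb+t_nv\in\partial\K_{\sG}$, and
\[
0=t_n^{-k}\,q(a+\epsilon_nb+t_nv)\longrightarrow D_v^kq(a)/k!. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:chain}
Let $\F\subsetneq\sG$ be faces of $\K^*$. Every nonzero form vanishing on $\partial\K_{\sG}$ has a nonzero iterated directional derivative, of positive order, that vanishes on $\partial\K_{\F}$. In particular, $\delta(\F)<\delta(\sG)\leq d$. Moreover,
\[
\kappa_{\K^*}(y)\leq\delta(\face(y))\leq d\qquad\forall y\in\K^*.
\]
\end{corollary}
\begin{proof}
There is some $v\in\K_{\sG}\setminus\sG^\perp$ with $\F\subseteq\sG\cap v^\perp$. Repeating this step leads from $\sG$ to $\F$, and Proposition~\ref{prop:localization} applies each time. For $y\neq0$, we subtract from $y$ the largest multiple of a generator of an extreme ray of $\face(y)$ that leaves us in $\K^*$. The remainder lies in a smaller face, so the last claim follows by induction.
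\end{proof}

If a form $q$ of degree $\delta(\sG)$ vanishes on $\partial\K_{\sG}$, then
\begin{equation}\label{eq:invariance}
D_wq=0\qquad\forall w\in\sG^\perp .
\end{equation}
Indeed, $\partial\K_{\sG}$ is invariant under translations along $w$, so $D_wq$ is a form of lower degree that vanishes on it. It follows that $\sG$ is the dual of the proper cone $\K_{\sG}/\sG^\perp$, whose degree is $\delta(\sG)$.

\begin{proposition}\label{prop:quadratic}
If $\delta(\sG)=2$ and $u\in\inter\K$, then $\{z\in\sG\mid z(u)=1\}$ is a solid ellipsoid of positive dimension (possibly a line segment).
\end{proposition}
\begin{proof}
The proper cone $\mathsf{C}=\K_{\sG}/\sG^\perp$ has degree $2$, and hence dimension at least $2$. Take a quadratic form $q$ that vanishes on its boundary and has $q(b)=1$ at some interior point $b$. Let $w\neq0$ be $q$-orthogonal to $b$. The plane spanned by $b$ and $w$ meets $\mathsf{C}$ in a pointed wedge around $b$, on whose two edges $q(sb+tw)=s^2+t^2q(w)$ vanishes. So $q(w)<0$, and the wedge is given by $s\geq|t|\sqrt{-q(w)}$. Thus $\mathsf{C}$ is a second-order cone, and so is its dual $\sG$.
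\end{proof}

\section{Facial structure at rank \texorpdfstring{$1$}{1} points}
\label{sec:rankone}

We call a nonzero $x\in\K$ a \emph{rank $1$ point} if $D_x^2p=0$; i.e., if $p$ is affine on all lines parallel to $x$. For the positive semidefinite cone and the determinant, these are the positive semidefinite matrices of rank $1$.

\subsection{The boundary as a graph}

Let $\sG$ be a face of $\K^*$ and let $x\notin\sG^\perp$ be a rank $1$ point. We write
\begin{equation}\label{eq:graph}
\F=\sG\cap x^\perp,\qquad \Omega=\inter\K_{\F},\qquad
f:a\in\Omega\mapsto\max\{t\mid a-tx\in\K_{\sG}\}.
\end{equation}
By \eqref{eq:tangent}, the function $f$ is finite. It is concave and positively homogeneous, and $f(a+tx)=f(a)+t$. Part~(i) below is an elementary instance of the behaviour of continuous rational functions studied in \cite{KN15}.

\begin{proposition}\label{prop:graph}
With the notation \eqref{eq:graph}, the following hold.
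\begin{enumerate}[label=(\roman*)]
\item On the intersection of $\Omega$ with any line, $f$ is a rational function without poles.
\item The function $f$ is differentiable, and $\sG\cap(a-f(a)x)^\perp=\R_+Df(a)$ for all $a\in\Omega$. In particular, $\dim(\sG\cap b^\perp)\leq1$ for all $b\in\K_{\sG}\cap\Omega$.
\item $\K_{\sG}\cap\F^\perp=\R_+x+\sG^\perp$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By Corollary~\ref{cor:chain}, either $p$ or one of its iterated derivatives is a nonzero form $q$ vanishing on $\partial\K_{\sG}$. It satisfies $D_x^2q=0$, and $D_xq\neq0$ by Proposition~\ref{prop:localization}. From $q(a-f(a)x)=0$ we get
\begin{equation}\label{eq:quotient}
q=f\cdot D_xq\quad\text{on }\Omega .
\end{equation}
Given a line $a+\R b$, choose $c$ with $D_xq(c)\neq0$. The polynomial $D_xq(a+tb+\epsilon c)$ in $(t,\epsilon)$ is nonzero; let $\epsilon^mQ(t)$ be its lowest term in $\epsilon$. Whenever $a+tb\in\Omega$, the continuity of $f$ and \eqref{eq:quotient} give
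\[
f(a+tb)\,Q(t)=\lim_{\epsilon\to0}\epsilon^{-m}q(a+tb+\epsilon c).
\]
As this limit exists, it is the coefficient of $\epsilon^m$ in $q(a+tb+\epsilon c)$, which is a polynomial in $t$. So $f$ is rational along the line, and it has no poles there because it is continuous.

(ii) By (i), the concave function $f$ has two-sided partial derivatives everywhere, and is therefore differentiable \cite[Theorem~25.2]{Rock70}. Its supergradients at $a$ are the linear functions $z$ with $z\geq f$ on $\Omega$ and $z(a)=f(a)$. These are exactly the $z\in\sG$ with $z(x)=1$ and $z(a-f(a)x)=0$. It remains to note that no nonzero element of $\F$ vanishes at the point $a-f(a)x$ of $\Omega$.

(iii) Let $v\in\K_{\sG}\cap\F^\perp$ and $a\in\Omega$. The function $t\mapsto f(a+tv)$ is defined on all of $\R$, and is rational, concave and nondecreasing. Its derivative has a finite limit $\gamma\geq0$ at $+\infty$ and, being rational, has the same limit at $-\infty$. Being monotone, the derivative is constant. So $\K_{\sG}$ contains the line $a-f(a)x+\R(v-\gamma x)$, whence $v-\gamma x\in\sG^\perp$. The other inclusion is clear.
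\end{proof}

\subsection{Independent rank \texorpdfstring{$1$}{1} points}

We say that a sequence $x_1,\dotsc,x_k$ of rank $1$ points is \emph{$\sG$-independent} if, for each $i$, some element of $\sG$ vanishes at $x_1,\dotsc,x_{i-1}$ but not at $x_i$. It is a \emph{$\sG$-basis} if, in addition, $\sG\cap\{x_1,\dotsc,x_k\}^\perp=\{0\}$.

\begin{proposition}\label{prop:matroid}
If there is a $\sG$-basis of length $k$, then all $\sG$-bases have length $k$, and every $\sG$-independent sequence of length $k$ is a $\sG$-basis.
\end{proposition}
\begin{proof}
For a set $\mathsf{A}$ of rank $1$ points, let $\cl\mathsf{A}$ be the set of rank $1$ points that vanish on $\sG\cap\mathsf{A}^\perp$. This is a closure operator of finite character. Suppose that $x'\in\cl(\mathsf{A}\cup\{x\})\setminus\cl\mathsf{A}$. Proposition~\ref{prop:graph}(iii), applied to the face $\sG\cap\mathsf{A}^\perp$, shows that $x'$ agrees on this face with a positive multiple of $x$. Hence $x\in\cl(\mathsf{A}\cup\{x'\})$, and $\cl$ is the closure operator of a matroid.

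The $\sG$-independent sequences are the ordered independent sets of this matroid, and every $\sG$-basis is a basis of it. So the matroid has rank $k$. If $\mathsf{A}$ is an independent set of size $k$, then all rank $1$ points, including those of the given $\sG$-basis, vanish on $\sG\cap\mathsf{A}^\perp$. This face is therefore $\{0\}$.
\end{proof}

\section{Carath\'eodory numbers of dual cones}
\label{sec:main}

\subsection{A necessary condition for matching degree and Carath\'eodory number}

Fix $y\in\inter\K^*$. Each extreme ray of $\K^*$ contains exactly one point $z$ with $y-z\in\partial\K^*$, and we denote the set of these points by $\Z$. By Corollary~\ref{cor:chain},
\[
\kappa_{\K^*}(y)\leq1+\delta(\face(y-z))\leq d\qquad\forall z\in\Z .
\]
Therefore, $\kappa_{\K^*}(y)=d$ is possible only if $y$ has the property
\begin{enumerate}[label={[P]},ref={[P]}]
\item\label{P} $\delta(\face(y-z))=d-1$ for all $z\in\Z$.
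\end{enumerate}
We assume \ref{P} until the end of Section~\ref{sec:jordan}. Let $\X$ be the compact set of rank $1$ points $x$ with $y(x)=1$, and let $\F_x:=\K^*\cap x^\perp$.

\begin{proposition}\label{prop:phi}
For each $z\in\Z$, there is exactly one $x\in\K$ with $y(x)=z(x)=1$. It satisfies $x\in\X$, $\delta(\F_x)=d-1$ and $y-z\in\ri\F_x$. The map $\varphi:z\in\Z\mapsto x$ is continuous.
\end{proposition}
\begin{proof}
Such an $x$ exists because $y-z\in\partial\K^*$. From $\face(y-z)\subseteq\F_x\subsetneq\K^*$, property~\ref{P} and Corollary~\ref{cor:chain}, we get $\F_x=\face(y-z)$ and $\delta(\F_x)=d-1$. Proposition~\ref{prop:localization} then forces $D_x^2p=0$. Any other such point vanishes on $\face(y-z)=\F_x$, and so equals $x$ by Proposition~\ref{prop:graph}(iii). Continuity follows from uniqueness and the compactness of $\X$.
\end{proof}

The continuity of $\varphi$ lets us find rank $1$ points at which a prescribed linear function vanishes.

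\begin{proposition}\label{prop:brouwer}
Let $\sG$ be a face of $\K^*$, and suppose that $\sG\cap x^\perp$ is a ray for some $x\in\X\setminus\sG^\perp$. Then, for every nonzero $z$ in the relative boundary of $\sG$, there is some $z'\in\Z\cap\sG$ with $z(\varphi(z'))=0$.
\end{proposition}
\begin{proof}
We have $\dim\sG\geq2$. A vector $v\in\K_{\sG}\setminus\sG^\perp$ is either positive or zero on a generator of the ray $\sG\cap x^\perp$. By parts (ii) and (iii), respectively, of Proposition~\ref{prop:graph}, we have $\dim(\sG\cap v^\perp)\leq1$ in both cases. So all rays in the relative boundary of $\sG$ are extreme. The set $\sS=\Z\cap\sG$ picks one point continuously from each of them, and is thus homeomorphic to a sphere of dimension $\dim\sG-2$.

Let $z'\in\sS$ and $x'=\varphi(z')$, so that $x'\notin\sG^\perp$. If $\sG\cap x'^\perp$ were $\{0\}$, then Proposition~\ref{prop:graph}(iii) would give $\K_{\sG}=\R_+x'+\sG^\perp$, contrary to $\dim\sG\geq2$. Hence $x'$ vanishes at exactly one point $\theta(z')$ of $\sS$. The map $\theta:\sS\to\sS$ has a closed graph and is therefore continuous. It has no fixed point, because $z'(\varphi(z'))=1$. If it omitted a point, then its image would lie in a closed ball in $\sS$, and Brouwer's theorem would give a fixed point. So $\theta$ is surjective, which is the claim.
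\end{proof}

\subsection{Slices of the dual cone}

Fix $x\in\varphi(\Z)$ and consider the slice
\[
\sP_x:=\K^*\cap(y+\spn\F_x).
\]
Its recession cone is $\F_x$, and all its elements take the value $1$ at $x$. Every $z\in\varphi^{-1}(x)$ is an extreme point of it. The main step of our proof is to show that it has only one extreme point.

We begin with linear optimization over the faces of this slice. Let $\sG$ be a face of $\K^*$ whose relative interior meets $\sP_x$; for example, $\sG=\K^*$. We put $\sP=\sP_x\cap\sG$ and use the notation \eqref{eq:graph}. Then $\sP$ is a face of $\sP_x$ with recession cone $\F$. We regard each $a\in\V$ as a linear function on $\sP$.

\begin{proposition}\label{prop:slice}
In this setting, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $z$ minimizes $a$ over $\sP$, then there is some $b\in\K_{\sG}\cap(a+\F^\perp)$ with $z'(b)=z'(a)-z(a)$ for all $z'\in\sP$.
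\item Each $a\in\Omega$ has a unique minimizer $\zeta(a)$ over $\sP$. It generates an extreme ray of $\K^*$ and is continuous in $a$, and $\zeta(\Omega)$ is the set of exposed points of $\sP$.
\item The extreme points of $\sP$ form a bounded set, and each $a\in\K_{\F}$ is minimized over $\sP$ at one of them.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $\mathbb{L}=\R y+\spn\F_x$. The vector $a-z(a)x$ is nonnegative on $\sG\cap\mathbb{L}=\R_+\sP\cup\F$. Since $\mathbb{L}$ meets $\ri\sG$, the dual of this cone is $\K_{\sG}+\mathbb{L}^\perp$ \cite[Corollary~16.4.2]{Rock70}. Any $b\in\K_{\sG}\cap(a-z(a)x+\mathbb{L}^\perp)$ has the required properties.

(ii) A minimizer exists because $a$ is positive on $\F\setminus\{0\}$. All minimizers vanish at the point $b\in\K_{\sG}\cap\Omega$ given by (i). By Proposition~\ref{prop:graph}(ii), they lie on one extreme ray, and so coincide. The map $\zeta$ is then the differential of the concave function $a\mapsto\min_{z\in\sP}z(a)$ on $\Omega$, and is continuous \cite[Corollary~25.5.1]{Rock70}. Conversely, a vector with a unique minimizer over $\sP$ must be positive on $\F\setminus\{0\}$.

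(iii) First take $\sG=\K^*$, and consider the relatively closed set of those $a\in\Omega$ for which $y-\zeta(a)\in\F_x$. For any such $a$, we have $\zeta(a)\in\Z$ and $\varphi(\zeta(a))=x$, so that $y-\zeta(a)\in\ri\F_x$ by Proposition~\ref{prop:phi}. Hence the set is also open. It is nonempty, because any $z\in\varphi^{-1}(x)$ satisfies $y-z\in\ri\F_x$ and is a limit of exposed points. So it is all of $\Omega$. By Straszewicz's theorem, all extreme points of $\sP_x$ lie in the compact set $\K^*\cap(y-\K^*)$.

For general $\sG$, the extreme points of $\sP$ are among those of $\sP_x$. So $\sP$ is the sum of a compact set and $\F$, and each $a\in\K_{\F}$ attains its minimum over $\sP$. The minimizers form a face of $\sP$, which contains an extreme point.
\end{proof}

\begin{proposition}\label{prop:pyramid}
If $z\in\Z$ and $x=\varphi(z)$, then $\sP_x=z+\F_x$.
\end{proposition}
\begin{proof}
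It suffices to prove, by induction on $\dim\sG$, that $\sP=\sP_x\cap\sG$ has at most one extreme point for every face $\sG$ of $\K^*$. We may assume that $\sP$ meets $\ri\sG$, since otherwise it is empty or lies in a smaller face. If $\F=\{0\}$, then $0\in\Omega$, and $\sP$ is a single point by Proposition~\ref{prop:slice}(ii). So we also assume that $\F\neq\{0\}$.

\emph{Step 1: a compact set of exposed points.} Let $\mathsf{E}$ be the set of $z\in\sP$ for which there are $x_1,\dotsc,x_k\in\X$ and $z_1,\dotsc,z_k\in\sG\cap(y-\K^*)$ such that
\begin{equation}\label{eq:triangular}
z(x_i)=0,\qquad z_i(x_i)=1,\qquad z_i(x_j)=0\quad\text{for all $i$ and all $j<i$},
\end{equation}
and such that $x_1,\dotsc,x_k,x$ is a $\sG$-basis. The vector $x_1+\dotsb+x_k$ then lies in $\Omega$ and is minimized over $\sP$ at $z$. So $\mathsf{E}\subseteq\zeta(\Omega)$, and $\mathsf{E}$ is bounded.

The equations \eqref{eq:triangular} alone make $x_1,\dotsc,x_k,x$ a $\sG$-independent sequence. If $\mathsf{E}$ is nonempty, then Proposition~\ref{prop:matroid} shows that $k$ is the same for all its points and that, for this $k$, the basis condition follows from \eqref{eq:triangular}. Since the $x_i$ and $z_i$ range over compact sets, $\mathsf{E}$ is compact.

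\emph{Step 2: if $a\in\partial\K_{\F}$ is not constant on $\sP$, and $z$ is an extreme point of $\sP$ that minimizes $a$, then $z\in\mathsf{E}$.} Let $\sG_1\subsetneq\sG$ be any face that contains $z$ and has $\F\cap\sG_1\neq\{0\}$. We claim that
\begin{equation}\label{eq:claim}
z(\varphi(z'))=0\quad\text{for some }z'\in\Z\cap\sG_1 .
\end{equation}
By induction, $\sP\cap\sG_1=z+(\F\cap\sG_1)$. Let $c$ generate an extreme ray of $\F\cap\sG_1$, and put $\sG_2=\face(z+c)\subseteq\sG_1$. If $c'\in\sG_2\cap x^\perp$, then $z+c-\epsilon c'\in\sP\cap\sG_1$ for small $\epsilon>0$. Hence $c-\epsilon c'\in\F\cap\sG_1$, and $c'\in\R_+c$. Thus $\sG_2\cap x^\perp$ is a ray. Moreover, $z$ is in the relative boundary of $\sG_2$, since $z-\epsilon c\notin\sG_1$ for $\epsilon>0$. Proposition~\ref{prop:brouwer}, applied to $\sG_2$, gives \eqref{eq:claim}.

Take $b$ as in Proposition~\ref{prop:slice}(i). The face $\sG\cap b^\perp$ contains $z$. It differs from $\sG$ because $a$ is not constant on $\sP$, and it meets $\F$ in $\F\cap a^\perp\neq\{0\}$. Applying \eqref{eq:claim} to it yields $z_1$ and $x_1=\varphi(z_1)$. Once $x_1,\dotsc,x_{i-1}$ are found, the face $\sG\cap\{x_1,\dotsc,x_{i-1}\}^\perp$ contains $z$ but not $z_1$. As long as it contains a nonzero element of $\F$, we apply \eqref{eq:claim} to it to get $z_i$ and $x_i=\varphi(z_i)$. These faces decrease strictly, so the process stops. At that point \eqref{eq:triangular} holds and $x_1,\dotsc,x_k,x$ is a $\sG$-basis.

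\emph{Step 3: for a fixed $u\in\inter\K$, the function $g:a\in\Omega\mapsto\zeta(a)(u)$ attains its supremum.} Given $a\in\Omega$, there is some $s>0$ with $a-su\in\partial\K_{\F}$, because $\F\neq\{0\}$. If $a-su$ is constant on $\sP$, then $\zeta(a)=\zeta(u)$. Otherwise, by Proposition~\ref{prop:slice}(iii) and Step~2, $a-su$ has a minimizer $z'\in\mathsf{E}$. The inequalities $z'(a)\geq\zeta(a)(a)$ and $z'(a-su)\leq\zeta(a)(a-su)$ then give $z'(u)\geq g(a)$. So the supremum of $g$ is the maximum of $u$ over the compact subset $\mathsf{E}\cup\{\zeta(u)\}$ of $\zeta(\Omega)$.

\emph{Step 4: $\zeta$ is constant.} Let $a$ maximize $g$, let $z=\zeta(a)$, and choose $s>0$ with $a-su\in\Omega$. The point $z'=\zeta(a-su)$ satisfies $z'(a)\geq z(a)$ and $z'(u)\leq z(u)$, so $z$ also minimizes $a-su$. Let $b,b'\in\K_{\sG}\cap\Omega$ be given by Proposition~\ref{prop:slice}(i) for $a$ and $a-su$, respectively. Since $b-b'\in su+\F^\perp$, the half-line $b'+\R_+(b-b')$ lies in $\Omega$.

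On the segment from $b'$ to $b$ we have $0\leq f\leq z=0$. By Proposition~\ref{prop:graph}(i), $f$ vanishes on the whole half-line, which therefore lies in $\K_{\sG}$. Hence $b-b'\in\K_{\sG}$, and
\[
0\leq z''(b-b')=s\,(z''(u)-z(u))\qquad\forall z''\in\sP .
\]
The maximum $z(u)$ of $g$ is thus the minimum of $u$ over $\sP$. So every point of $\zeta(\Omega)$ minimizes $u$, and equals $\zeta(u)$. By Straszewicz's theorem, this is the only extreme point of $\sP$.
\end{proof}

\subsection{A Euclidean Jordan algebra}
\label{sec:jordan}

We choose the sign of $p$ so that it is positive somewhere on $\K$, and let $e$ maximize $p$ over the compact set $\{a\in\K\mid y(a)=d\}$. Then $e\in\inter\K$. After scaling $p$ so that $p(e)=1$, the optimality condition and Euler's identity give $Dp(e)=y$. We define a symmetric bilinear form and a linear transformation by
\begin{equation}\label{eq:form}
\ip{u}{v}:=-D_uD_v\log p\,(e)=y(u)y(v)-D_uD_vp(e),\qquad
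\mathcal{H}:u\in\V\mapsto\ip{u}{\cdot}\in\V^*.
\end{equation}
Euler's identity also gives $\mathcal{H}e=y$. We do not yet know that the form is positive definite.

\begin{proposition}\label{prop:linear}
The transformation $\mathcal{H}$ is invertible and maps $\X$ onto $\Z$, and $\varphi$ is the restriction of its inverse.
\end{proposition}
\begin{proof}
Let $x\in\X$, and let $f$ be as in \eqref{eq:graph} with $\sG=\K^*$. From $p=f\cdot D_xp$ and $D_xp(e)=1$, we obtain $f(e)=1$ and
\[
Df(e)=y-D(D_xp)(e)=\mathcal{H}x .
\]
So $\mathcal{H}x$ generates an extreme ray of $\K^*$, by Proposition~\ref{prop:graph}(ii).

If $x=\varphi(z)$, then $D_xp$ vanishes on $\partial\K_{\F_x}$ and has degree $\delta(\F_x)$. By \eqref{eq:invariance}, we have $D(D_xp)(e)\in\spn\F_x$. Thus $\mathcal{H}x$ is an extreme point of $\sP_x$, and Proposition~\ref{prop:pyramid} gives $\mathcal{H}\varphi(z)=z$. Since $\Z$ spans $\V^*$, the transformation $\mathcal{H}$ is invertible.

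Finally, any $x\in\X$ has $\mathcal{H}x=\lambda z$ for some $\lambda>0$ and $z\in\Z$. Then $x=\lambda\varphi(z)$, and applying $y$ shows that $\lambda=1$.
\end{proof}

For the rest of this subsection, we identify $\V^*$ with $\V$ through $\mathcal{H}$. Then $y=e$ and $\Z=\X\subseteq\K\cap\K^*$, and every $x\in\X$ satisfies
\begin{equation}\label{eq:identified}
\ip{x}{x}=\ip{e}{x}=1\quad\text{and}\quad \K^*\cap(e+\spn\F_x)=x+\F_x .
\end{equation}
A \emph{frame} is a sequence of $d$ pairwise orthogonal points of $\X$ with sum $e$.

Any pairwise orthogonal $x_1,\dotsc,x_k\in\X$ can be extended to a frame. To see this, we first note that $e-x_1-\dotsb-x_k\in\K^*$. This follows by induction on $k$, since $e-x_1-\dotsb-x_{k-1}$ lies in $e+\spn\F_{x_k}$ and \eqref{eq:identified} applies. The remainder $e-x_1-\dotsb-x_k$ thus belongs to the face $\F_{x_1}\cap\dotsb\cap\F_{x_k}$. If it is nonzero, then this face contains a point of $\X$, which we append to the sequence. Orthonormal vectors are linearly independent, so we eventually reach a sequence with sum $e$. Its length is $\ip{e}{e}=d$.

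Given a frame $x_1,\dotsc,x_d$ and indices $i<j$, let $\sG_{ij}$ be the intersection of $\K^*$ with all $\F_{x_k}$ for $k\neq i,j$. Let $\V_{ij}$ be its linear span, and let $c_{ij}=(x_i+x_j)/2$.

\begin{proposition}\label{prop:peirce}
Suppose that $d\geq2$. For every frame, the subspaces $\V_{ij}$ span $\V$. Each of them is an orthogonal sum $\R c_{ij}\oplus\mathbb{W}_{ij}$ on which the form \eqref{eq:form} is positive definite, and
\[
\X\cap\sG_{ij}=\{c_{ij}+w\mid w\in\mathbb{W}_{ij},\ \ip{w}{w}=1/2\}.
\]
Moreover, every $u\in\V$ is a linear combination of the points of some frame.
\end{proposition}
\begin{proof}
Repeated use of Proposition~\ref{prop:localization} shows that $q_{ij}:=\bigl(\prod_{k\neq i,j}D_{x_k}\bigr)p$ is a nonzero quadratic form vanishing on $\partial\K_{\sG_{ij}}$. Since $\{0\}\subsetneq\R_+x_i\subsetneq\sG_{ij}$, we have $\delta(\sG_{ij})=2$. By Proposition~\ref{prop:quadratic}, the set $\X\cap\sG_{ij}$ is the relative boundary of an ellipsoid.

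Any point $x$ of this set, together with the $x_k$ for $k\neq i,j$, extends to a frame, whose remaining point must be $2c_{ij}-x$. So the ellipsoid has centre $c_{ij}$; let $c_{ij}+\mathbb{W}_{ij}$ be its affine hull. For $c_{ij}\pm w\in\X\cap\sG_{ij}$, the equations $\ip{c_{ij}\pm w}{c_{ij}\pm w}=1$ and $\ip{c_{ij}}{c_{ij}}=1/2$ give $\ip{c_{ij}}{w}=0$ and $\ip{w}{w}=1/2$. This proves the description of $\V_{ij}$ and of $\X\cap\sG_{ij}$.

For any $u,v\in\V$, the form $D_uD_vp$ of degree $d-2$ is affine along each $x_k$. Expanding it at $e=x_1+\dotsb+x_d$ gives
\[
D_uD_vp(e)=\sum_{i<j}D_uD_vq_{ij}.
\]
If $u$ is orthogonal to all $\V_{ij}$, then $y(u)=0$, and $D_uq_{ij}=0$ by \eqref{eq:invariance}. So \eqref{eq:form} gives $\mathcal{H}u=0$, and $u=0$. Hence the $\V_{ij}$ span $\V$.

Now let $u\in\V$ be arbitrary. The frames form a compact set, and we pick one that maximizes $\sum_kk\ip{u}{x_k}$. Replacing $(x_i,x_j)$ by $(c_{ij}-w,c_{ij}+w)$, where $w\in\mathbb{W}_{ij}$ and $\ip{w}{w}=1/2$, gives another frame. So $w=(x_j-x_i)/2$ maximizes $\ip{u}{w}$ over this sphere. The orthogonal projection of $u$ onto $\V_{ij}$ therefore lies in the span of $x_i$ and $x_j$. It follows that $u-\sum_k\ip{u}{x_k}x_k$ is orthogonal to every $\V_{ij}$, and is zero.
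\end{proof}

\begin{proposition}\label{prop:jordan}
If some $y\in\inter\K^*$ has the property \ref{P}, then $\K$ is a symmetric cone.
\end{proposition}
\begin{proof}
If $d=1$, then $\K^*$ is a ray by Corollary~\ref{cor:chain}. Let $d\geq2$. Since frames are orthonormal, the last statement of Proposition~\ref{prop:peirce} shows that \eqref{eq:form} is an inner product. We define a commutative bilinear product on $\V$ by
\[
\ip{u\circ v}{w}:=\tfrac12D_uD_vD_w\log p\,(e),
\]
so that $\ip{u\circ v}{w}=\ip{v}{u\circ w}$.

Let $x\in\X$. Differentiating $D_x^2\log p=-(D_x\log p)^2$ at $e$ gives $x\circ x=x$. Let $x'\in\X$ be orthogonal to $x$, and let $f$ be as in the proof of Proposition~\ref{prop:linear}. Near $e$ we have $D_x\log p=1/f$, and hence
\[
D_{x'}D_x\log p=-(D_{x'}f)/f^2\leq0,
\]
because the differentials of $f$ lie in $\K^*$. Equality holds at $e$, which is therefore a critical point of the left side. This means that $x\circ x'=0$. Consequently, $e$ is an identity element, and $u=\sum_kt_kx_k$ has the square $\sum_kt_k^2x_k$ for every frame $x_1,\dotsc,x_d$.

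We next show that the multiplications $\mathcal{L}_k:v\mapsto x_k\circ v$ by the points of a frame commute. Fix $i<j$ and write $c=c_{ij}$. For $w\in\mathbb{W}_{ij}$ with $\ip{w}{w}=1/2$, the points $c\pm w$ of $\X$ are orthogonal. They are thus idempotents with product zero, which gives
\[
w\circ w=c\circ c=c/2\quad\text{and}\quad c\circ w=w/2 .
\]
By polarization, $\V_{ij}$ is a subalgebra. It is spanned by points of $\X$ that are orthogonal to $x_k$ for $k\neq i,j$. So these $\mathcal{L}_k$ vanish on $\V_{ij}$, while $\mathcal{L}_i$ and $\mathcal{L}_j$ preserve it and add up to the identity on it. The $\mathcal{L}_k$ therefore commute on each $\V_{ij}$, and hence on $\V$.

It follows that the multiplications by $u$ and by $u\circ u$ commute for every $u$, which is the Jordan identity. So $\V$ is a Euclidean Jordan algebra. Since $\X\subseteq\K\cap\K^*$, a vector $\sum_kt_kx_k$ lies in $\K$ exactly when all $t_k\geq0$. Thus $\K$ is the cone of squares, which is symmetric \cite[Theorem~III.2.1]{FK94}.
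\end{proof}

\subsection{A characterization for matching degree and Carath\'eodory number}

We now drop the assumption \ref{P} and collect what has been proved.

\begin{theorem}\label{thm:main}
Let $\K\neq\{0\}$ be a proper cone of finite degree $d$. Then $\kappa_{\K^*}\leq d$, with equality if and only if $\K$ is symmetric, in which case $\K$ has rank $d$. Moreover, for each $y\in\inter\K^*$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\K$ is symmetric;
\item $\kappa_{\K^*}(y)=d$;
\item $y$ has the property \ref{P}.
\end{enumerate}
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:chain}, the Carath\'eodory number is at most $d$ on $\K^*$, and at most $d-1$ on its boundary. If $\K$ is symmetric of rank $r$, then $\kappa_{\K^*}=r$ \cite[Lemma~4.1]{GT98}, and the determinant of its Jordan algebra is a form of degree $r$ vanishing on $\partial\K$. So $r=\kappa_{\K^*}\leq d\leq r$. The value $d$ is then attained at an interior point of $\K^*$, and hence, by homogeneity, at all interior points. Thus (i) implies (ii).

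We have already seen that (ii) implies (iii), and (iii) implies (i) by Proposition~\ref{prop:jordan}. Finally, if $\kappa_{\K^*}=d$, then (ii) holds at some interior point.
\end{proof}

If $\K$ is not symmetric, then \ref{P} fails at every interior point of $\K^*$. From any such point, a single extreme ray can therefore be subtracted so that the degree drops by at least two. Iterating this gives our second theorem.

\begin{theorem}\label{thm:stability}
If $\K$ is a proper cone of finite degree $d$, then $\K^*$ has a face that is a symmetric cone of rank at least $2\kappa_{\K^*}-d$. For all positive integers $d$ and $\kappa$ with $2d/3\leq\kappa\leq d$, there is a proper cone of degree $d$ with $\kappa_{\K^*}=\kappa$ and $\sigma_{\K^*}=2\kappa-d$.
\end{theorem}
\begin{proof}
Let $y\in\K^*$ and $\sG=\face(y)$. We show, by induction on $\delta(\sG)$, that
\[
2\kappa_{\K^*}(y)\leq\delta(\sG)+\sigma_{\K^*}.
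\]
This is trivial for $y=0$. Otherwise, we apply Theorem~\ref{thm:main} to the proper cone $\K_{\sG}/\sG^\perp$, whose dual is $\sG$. If $\sG$ is symmetric, then $\kappa_{\K^*}(y)=\delta(\sG)\leq\sigma_{\K^*}$. If it is not, then some generator $z$ of an extreme ray of $\sG$ satisfies $y-z\in\sG$ and $\delta(\face(y-z))\leq\delta(\sG)-2$. In that case,
\[
2\kappa_{\K^*}(y)\leq2+2\kappa_{\K^*}(y-z)\leq\delta(\sG)+\sigma_{\K^*}.
\]

For the examples, let $\mathsf{C}\subset\R^3$ be the cone over the region bounded by the oval of the irreducible cubic $t^2=s^3-s$. The oval is convex and smooth, so all nonzero faces of $\mathsf{C}^*$ other than $\mathsf{C}^*$ are rays. Hence $\kappa_{\mathsf{C}^*}=2<3=\deg\mathsf{C}$, the cone $\mathsf{C}^*$ is not symmetric, and $\sigma_{\mathsf{C}^*}=1$.

Let $\K$ be the direct sum of $d-\kappa$ copies of $\mathsf{C}$ and $3\kappa-2d$ copies of $\R_+$. The faces of a direct sum are the direct sums of faces, and the faces of a symmetric cone are symmetric. So $\kappa_{\K^*}=\kappa$ and $\sigma_{\K^*}=2\kappa-d$. The product of the boundary polynomials of the summands shows that $\deg\K\leq d$, and the first part of the theorem gives the reverse inequality.
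\end{proof}

\section{Applications to homogeneous convex cones and spectrahedral cones}
\label{sec:applications}

\subsection{Symmetric faces of duals of homogeneous convex cones}

We recall Ishi's representation \cite{Ishi15} in the form given in \cite[\S2]{Chua25}. Every homogeneous cone of rank $r$ is linearly isomorphic to $\mathbb{S}^n_+\cap\V$, where $\mathbb{S}^n_+$ is the positive semidefinite cone in the space $\mathbb{S}^n$ of real symmetric matrices, and $\V$ is a space of matrices with $r\times r$ blocks. The diagonal blocks range over $\mathbb{B}_{ii}=\R I_{n_i}$, and the blocks above the diagonal range over subspaces $\mathbb{B}_{ij}$. These satisfy
\[
\mathbb{B}_{ij}\mathbb{B}_{jk}\subseteq\mathbb{B}_{ik}\ \ (i\leq j\leq k),\qquad
\mathbb{B}_{ij}^\top\mathbb{B}_{ik}\subseteq\mathbb{B}_{jk}\ \ (i\leq j<k),\qquad
A^\top A\in\mathbb{B}_{jj}\ \ (A\in\mathbb{B}_{ij}).
\]
Each interior point is uniquely $T^\top T$, where $T$ is block upper triangular with $T_{ij}\in\mathbb{B}_{ij}$ and $T_{ii}=t_iI_{n_i}$, $t_i>0$. Chua \cite[Theorem~4.3]{Chua25} proved that the Carath\'eodory number of this cone is $r$ if and only if
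\begin{equation}\label{eq:chua}
\dim\mathbb{B}_{ik}=\dim\mathbb{B}_{jk}\quad\text{whenever $i<j<k$ and $\mathbb{B}_{ij}\neq\{0\}$}.
\end{equation}

\begin{corollary}\label{cor:homogeneous}
A homogeneous cone $\K$ of rank $r$ with $\kappa_{\K}=r$ has degree $r$. Consequently, its dual cone has a symmetric face of rank at least $2\kappa_{\K^*}-r$, and $\K$ is symmetric if $\kappa_{\K^*}=r$.
\end{corollary}
\begin{proof}
The dual cone has a chain of $r$ nonzero faces \cite[\S3.2]{Chua25}, so $\deg\K\geq r$ by Corollary~\ref{cor:chain}. The function $\Delta(T^\top T):=t_1^2\dotsm t_r^2$ on $\inter\K$ is homogeneous of degree $r$ and tends to zero at the boundary. It suffices to show, by induction on $r$, that \eqref{eq:chua} makes it a polynomial. This is clear for $r=1$.

For $r>1$, let $X'$ consist of the first $r-1$ block rows and columns of $X=T^\top T$. Let $W\in\mathbb{U}:=\bigoplus_{i<r}\mathbb{B}_{ir}$ be the part of the last block column of $X$ above its diagonal block $\xi I_{n_r}$. Left multiplication by $X'$ is a selfadjoint transformation $\mathcal{M}_{X'}$ of $\mathbb{U}$ that depends linearly on $X'$. The factorization of $X$ gives
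\[
t_r^2=\xi-\frac1{n_r}\operatorname{trace}\bigl(W^\top\mathcal{M}_{X'}^{-1}W\bigr)
\quad\text{and}\quad
\det\mathcal{M}_{X'}=\prod_{i<r}t_i^{2\dim\mathbb{B}_{ir}}.
\]

Consider the graph on $\{1,\dotsc,r-1\}$ that joins $i<j$ when $\mathbb{B}_{ij}\neq\{0\}$. The matrix $X'$ splits along its connected components. By induction, the product of the $t_i^2$ over each component is a polynomial in $X'$; let $\Delta'$ be the product of these polynomials. By \eqref{eq:chua}, $\dim\mathbb{B}_{ir}$ is constant on each component, so $\det\mathcal{M}_{X'}$ divides a power of $\Delta'(X')$.

Every eigenvalue of $\mathcal{M}_{X'}$ is therefore a root of $s\mapsto\Delta'(X'-sI)$. Since $\mathcal{M}_{X'}$ is diagonalizable, it is annihilated by this polynomial, whose constant term is $\Delta'(X')$. Hence $\Delta'(X')\mathcal{M}_{X'}^{-1}$ is polynomial in $X'$, and $\Delta=\Delta't_r^2$ is polynomial in $X$. The remaining claims follow from Theorems~\ref{thm:main} and~\ref{thm:stability}.
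\end{proof}

The last assertion of the corollary is Chua's criterion for selfduality \cite[Theorem~5.3]{Chua25}.

The smallest nonsymmetric homogeneous cones illustrate both theorems. The cone $\mathsf{C}=\{X\in\mathbb{S}^3_+\mid X_{12}=0\}$ has $\kappa_{\mathsf{C}}=\deg\mathsf{C}=3$, so $\kappa_{\K^*}$ cannot be replaced by $\kappa_{\K}$ in Theorem~\ref{thm:main}. Its dual has degree $4$ \cite[\S4]{GIL24}, and $\sigma_{\mathsf{C}}=2$. Thus the homogeneous cone $\K=\mathsf{C}^*$ attains the bound of Theorem~\ref{thm:stability}.

\subsection{Duals of hyperbolicity cones and spectrahedral cones}

A hyperbolic polynomial vanishes on the boundary of its hyperbolicity cone. So Theorems~\ref{thm:main} and~\ref{thm:stability} immediately give the following.

\begin{corollary}
Let $\K$ be a pointed hyperbolicity cone of a hyperbolic polynomial of degree $m\geq1$. Then $\K^*$ has a symmetric face of rank at least $2\kappa_{\K^*}-m$, and $\kappa_{\K^*}\leq m-1$ unless $\K$ is a symmetric cone of rank $m$.
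\end{corollary}

For spectrahedral cones, the exceptional case can be read off from the matrices. The dual cone of $\mathbb{S}^n_+\cap\mathbb{L}$, for a subspace $\mathbb{L}$ containing $I_n$, is the orthogonal projection $\proj_{\mathbb{L}}\mathbb{S}^n_+$ under the trace inner product. The last statement below extends \cite[Corollary~5.5]{Chua25} from homogeneous sparsity patterns to all graphs; cf.\ also \cite[Theorem~4.1]{GIL24}.

\begin{corollary}
Let $\mathbb{L}$ be a subspace of $\mathbb{S}^n$ that contains $I_n$. The Carath\'eodory number of $\proj_{\mathbb{L}}\mathbb{S}^n_+$ is at most $n$. It equals $n$ if and only if $\mathbb{L}$ is orthogonally similar to a space $\mathbb{S}^{n_1}\oplus\dotsb\oplus\mathbb{S}^{n_k}$ of all block diagonal matrices with given block sizes. When $\mathbb{L}$ is the space of matrices with the sparsity pattern of a graph, this happens exactly when the graph is a disjoint union of cliques.
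\end{corollary}
\begin{proof}
The determinant shows that $\K=\mathbb{S}^n_+\cap\mathbb{L}$ has degree at most $n$. For the block diagonal spaces, $\K$ is symmetric of rank $n$.

Conversely, suppose that $\kappa_{\K^*}=n$. By Theorem~\ref{thm:main}, $\deg\K=n$, and the trace function $y$ has the property \ref{P}. In Section~\ref{sec:jordan}, we may then take $p=\det$ and $e=I_n$. A point $x$ of $\X$ has trace $1$, and $\det(I_n+tx)$ is affine in $t$, so $x$ is an orthogonal projector of rank $1$. The $n$ projectors of a frame add up to $I_n$, and hence have orthogonal ranges. By Proposition~\ref{prop:peirce} (the case $n=1$ being trivial), $\mathbb{L}$ is closed under squaring, and so under the product $AB+BA$.

After an orthogonal change of basis, which is not needed for a sparsity pattern, $\mathbb{L}$ contains the diagonal matrix units $E_{ii}$. With each of its matrices $A$, it then contains $E_{ii}AE_{jj}+E_{jj}AE_{ii}$ for $i\neq j$. So $\mathbb{L}$ is given by the sparsity pattern of a graph. For distinct $i,j,k$, the product of $E_{ij}+E_{ji}$ and $E_{jk}+E_{kj}$ is $E_{ik}+E_{ki}$. Every connected component of the graph is therefore a clique.
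\end{proof}

\end{document}
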